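# The limits of incremental Hessian estimation in zeroth-order federated learning: exact rate and a cubic memory threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order federated learning trains a shared model from function values alone. The FedZeN algorithm takes Newton-type steps in this setting by learning the Hessian from curvatures along random orthonormal frames, using the incremental update of Leventhal and Lewis. This update converges only linearly, although the unknown matrix has just $O(d^2)$ parameters. In this work we prove that no asymptotically faster update exists unless the memory of the server is cubic in the dimension. Every estimator that keeps $o(d^3)$ bits between rounds needs $(1-o(1))\,d^2\log(1/\epsilon)$ directions to reduce the error by a factor $\epsilon$, even with a constant Hessian, exact curvatures and unlimited computation. The incremental update attains this bound, including the leading constant. More generally, with $M\ge Cd^2\log(d/\epsilon)$ bits the optimal number of directions is $\Theta\big(d^2+d^2\log(1/\epsilon)/(1+M/d^3)\big)$. These results hold both for Stiefel sampling and for independent directions. We also give correlated frames with which the same update is exact after $d+1$ rounds.

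## I. Introduction

In federated learning, a server and a group of clients minimize the average of the clients' losses while the data stay on the devices. Communication rounds are expensive, which makes Newton-type methods attractive. When the losses come from simulators or other black boxes, the Hessian must be learned from function values. A central second difference gives the curvature along one direction, and the server has to assemble a matrix from a stream of these scalars.

Several randomized Hessian estimators are available. Those based on Stein's identity [1] and on orthogonal sampling [2] average their measurements. Leventhal and Lewis [3] instead correct the current estimate along each new direction, which is a randomized Kaczmarz step [4] in the space of symmetric matrices. Stich, Müller and Gärtner [5] computed the exact mean squared error of this recursion and also considered reusing stored directions. Maritan, Dey and Schenato [6] made the recursion the core of the federated algorithm FedZeN, drawing the directions as the columns of random orthogonal matrices.

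The local quadratic convergence theorem for FedZeN requires a Hessian error no larger than the distance from the optimum. The number of directions needed for this is the subject of Assumption 3 in [6], where its evaluation is left open. The contraction factor in [3] shows that about $d^2\log(1/\epsilon)$ directions reduce the error by a factor $\epsilon$. On the other hand, $O(d^2)$ rank-one measurements determine the matrix exactly if all of them are kept [7]. To our knowledge, no lower bound has excluded an incremental estimator that closes this gap, for instance through momentum or a nonlinear update.

Related questions have been studied in learning theory, following Raz's memory lower bound for parities [8]. For regression with Gaussian rows in $\mathbb R^D$, Sharan, Sidford and Valiant [9] proved that $D^2/4$ bits force $\Omega(D\log\log(1/\epsilon))$ slightly noisy samples at high accuracy. Recent manuscripts by OpenAI improve this to $\Omega(D\log(1/\epsilon))$ exact samples for $O(D^2)$ bits [10], with the explicit bound $2^{-16}D\log_2(1/\epsilon)$ for $o(D^2)$ bits [11]. These results do not cover curvature measurements. The matrix $uu^T$ has only $d-1$ degrees of freedom in a space of dimension $D\approx d^2/2$, and the directions of a frame are dependent. In fact, we show that the Gaussian memory threshold $D^2\asymp d^4$ is false for this problem.

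**Contributions:** We determine how far the Hessian estimator of FedZeN can be improved.

*(i)* With $o(d^3)$ bits of memory, every estimator needs $(1-o(1))\,d^2\log(1/\epsilon)$ random directions, even to succeed with probability $e^{-o(d^2)}$ (Theorems 1 and 2). The Leventhal–Lewis update is therefore optimal including its constant, and Stiefel sampling does not change that constant.

*(ii)* We find the tradeoff between memory and directions up to absolute constants (Theorem 3). It shows that $d^3$ is the exact order at which additional memory starts to help.

*(iii)* We show that independence between frames is essential. For a suitable sequence of frames, each uniformly distributed, the unmodified update terminates in $d+1$ rounds (Proposition 3).

The outer structure of our lower bound is a backward induction on the local mass of the success probability, combined with a moment over independent copies. This structure is due to [10]. Independent copies already appear in [9], and a related localization step appears in [12]. The main new ingredient is a density bound, with the Gaussian constant, for the curvatures of order $d$ matrices along an entire random frame (Lemma 3).

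**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The space $\mathcal T$ of traceless symmetric $d\times d$ matrices has dimension $D=(d-1)(d+2)/2\ge d^2/2$. Its closed Frobenius balls are $\mathbb B(z,R)$, and $\mathbb B=\mathbb B(0,1)$. For matrices $Z_1,\dots,Z_k$ and $t\in\mathbb R^k$ we set $Z(t)=\sum_i t_iZ_i$. Logarithms are natural. The letters $c,C$ denote positive constants that may change between lines and are absolute unless subscripted.

## II. Problem Formulation

We consider a federation in which every client has the loss $f(x)=\frac12x^THx$, with unknown Hessian in
$$\mathcal H=\{2I_d+X:\ X\in\mathbb B\}.$$
Thus $I_d\preceq H\preceq 3I_d$, the trace is known, and the initial guess $2I_d$ has error at most one. There is no discretization error, since for every $x$ and every $\mu>0$
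$$\frac{f(x+\mu u)-2f(x)+f(x-\mu u)}{\mu^2}=u^THu .$$

**Assumption 1 (Random directions).** In each round the server receives a set of directions $\omega$, independent of $H$ and of the other rounds, and the exact curvature along each of them. Under *spherical sampling*, $\omega$ is one uniform unit vector. Under *Stiefel sampling*, $\omega$ is a Haar-distributed orthogonal matrix $[u_1,\dots,u_d]$. The total number $N$ of directions is fixed in advance.

Spherical sampling is the scheme of [3]. Stiefel sampling is the scheme of FedZeN when the number of directions per iteration is a multiple of $d$.

**Assumption 2 (Finite memory).** Between rounds the estimator keeps a state with at most $2^M$ possible values. The next state is a Borel function of the round index, the current state and the exact data of the current round. The output $\hat H$ is a function of the last state. All these rules may depend on a random seed, independent of $H$ and of the directions, which is not charged to the memory.

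**Remark 1.** The model covers every way of processing a stream of random curvatures with $M$ bits. It excludes secant information obtained from gradients at different points. It also excludes rewinding a pseudo-random generator to recover old directions, which replaces storage by recomputation.

## III. Curvatures Along Random Directions

The lower bound rests on one estimate. Suitably separated matrices are essentially no more likely to share their curvatures along random directions than they would be under Gaussian measurements of the same variance.

We use three elementary facts. A random vector in $\mathbb R^l$ with integrable characteristic function $\varphi$ has density at most $(2\pi)^{-l}\int|\varphi|$. For a standard Gaussian vector $g$ and a symmetric matrix $S$,
$$\big|\mathbb E\,e^{\mathrm i g^TSg}\big|=\det(I+4S^2)^{-1/4}.\tag{1}$$
Finally, for $\theta\ge l+2$, log-convexity gives $\Gamma(\theta)/\Gamma(\theta-l/2)\ge(\theta-l/2-1)^{l/2}$, and hence
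$$\int_{\mathbb R^l}\Big(1+\frac{\|t\|^2}{\theta}\Big)^{-\theta}dt=(\pi\theta)^{l/2}\frac{\Gamma(\theta-l/2)}{\Gamma(\theta)}\le\pi^{l/2}e^{l(l+2)/(2\theta)}\le(\pi e)^{l/2}.\tag{2}$$

### A. A single direction

**Lemma 1 (Density for one direction).** *Let $K\ge1$, $\sigma>0$ and $n\ge8K^2(k+3)$. Let $Z_1,\dots,Z_k$ be symmetric $n\times n$ matrices whose traceless parts $Z_i^\circ$ satisfy, for all $t$,*
$$\|Z^\circ(t)\|_F\ge\sigma\|t\|,\qquad\|Z^\circ(t)\|\le K\sigma\|t\|/\sqrt n .$$
*If $u$ is a uniform unit vector, then $(u^TZ_iu)_{i\le k}$ has density at most*
$$Ce^{CK^2k^2/n}\Big(\frac{n}{\sigma\sqrt{4\pi}}\Big)^k .$$

*Proof.* After translating and rescaling, we may assume that $Z_i=Z_i^\circ$ and $\sigma=1$. Adjoin $Z_0=I_n/\sqrt n$. For $\tau\in\mathbb R^{k+1}$, the eigenvalues $\lambda_j$ of $Z(\tau)$ satisfy
$$\sum_j\lambda_j^2\ge\|\tau\|^2,\qquad\lambda_j^2\le2K^2\|\tau\|^2/n .$$
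Put $\theta=n/(8K^2)$. Concavity of $x\mapsto\log(1+4x)$ gives
$$\tfrac14\sum_j\log(1+4\lambda_j^2)\ge\theta\log(1+\|\tau\|^2/\theta).$$
By (1) and (2), the vector $(g^TZ_ig)_{0\le i\le k}$ has density at most $\rho=(4\pi)^{-(k+1)/2}e^{32K^2k^2/n}$.

Write $g=\|g\|u$, with independent factors, and let $\mathcal Y\subset\mathbb R^k$ be a Borel set. If $n-\sqrt n\le\|g\|^2\le n$ and $(u^TZ_iu)_{i\ge1}\in\mathcal Y$, then $(g^TZ_ig)_{i\ge0}$ lies in a set of volume at most $n^k\operatorname{vol}\mathcal Y$. The condition on $\|g\|$ has probability at least $c$. The condition on $u$ therefore has probability at most $C\rho\,n^k\operatorname{vol}\mathcal Y$. ∎

### B. A complete frame

Lemma 1 can be applied to the columns of a frame one at a time, as long as the remaining subspace has dimension much larger than $k$. It fails for the last columns, which individually have too few degrees of freedom. These columns cannot be ignored, because their curvatures are exact real numbers. The next lemma treats them together, at the cost of a crude constant.

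**Lemma 2 (Density for a complete frame).** *For every $K\ge1$ there are $c_K,C_K>0$ with the following property. Let $n=10p$ with $p$ even, let $1\le k\le c_Kn$ and $\sigma>0$, and let $Z_1,\dots,Z_k$ be symmetric $n\times n$ matrices. Suppose there are orthogonal $p$-dimensional subspaces $W_1,W_2$ such that the block $Z^{12}(t)$ of $Z(t)$ between them satisfies, for all $t$,*
$$\|Z^{12}(t)\|_F\ge\sigma\|t\|,\qquad\|Z^{12}(t)\|\le K\sigma\|t\|/\sqrt p .$$
*If $[u_1,\dots,u_n]$ is Haar-distributed, then $(u_a^TZ_iu_a)_{a<n,\,i\le k}$ has density at most $e^{C_Kn^2}(n/\sigma)^{k(n-1)}$.*

*Proof.* Take $\sigma=1$. For $t_1,\dots,t_{n-1}\in\mathbb R^k$ and $t_n=0$, the characteristic function is
$$\varphi=\mathbb E\exp\Big(\mathrm i\sum_au_a^TZ(t_a)u_a\Big).$$
We integrate it in the variables $\tau_a=t_a-t_{a+1}$, $a<n$. This change of variables has Jacobian one.

*Step 1: decoupling.* Let $x_a=(x_a',x_a'')\in\mathbb R^{q}$, with $q=2p$, collect the components of $u_a$ in $W_1$ and $W_2$. The law of the frame is unchanged if we rotate $W_1$ and $W_2$ by independent Haar matrices $O_1,O_2\in SO(p)$. The only part of the phase that depends on both rotations is
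$$2\sum_a(O_1x_a')^TZ^{12}(t_a)O_2x_a'' .$$
As in Weyl differencing, two applications of the Cauchy–Schwarz inequality remove all the other parts. Averaging over the frame with Jensen's inequality gives
$$|\varphi|^4\le\mathbb E_{\Delta_1,\Delta_2}|\psi|,\qquad\psi=\mathbb E_x\exp\Big(\mathrm i\sum_ax_a^TS(t_a)x_a\Big).\tag{3}$$
Here $\Delta_i=O_i-O_i'$ for independent copies $O_i'$. The symmetric $q\times q$ matrix $S(t)$ has zero diagonal blocks and off-diagonal block $\Delta_1^TZ^{12}(t)\Delta_2$.

*Step 2: passing to Gaussian columns.* We claim that, with $\ell(S)=\log\det(I+S^2)$,
$$|\psi|\le e^{Cn^2}\exp\Big(-\frac1{32}\sum_{a<n}\ell\big(S(\tau_a)/n\big)\Big).\tag{4}$$

The $q\times n$ matrix $[x_1,\dots,x_n]$ is uniform among matrices with orthonormal rows. Let $\Sigma$ be an independent $q\times q$ Wishart matrix with $n$ degrees of freedom and density $\rho_W$. Then the vectors $g_a=\Sigma^{1/2}x_a$ are independent standard Gaussians. The function
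$$\Sigma\mapsto\rho_W(\Sigma)\,\mathbb E_x\exp\Big(\frac{\mathrm i}{n}\sum_ax_a^T\Sigma^{1/2}S(t_a)\Sigma^{1/2}x_a\Big)$$
is integrable, is continuous at $nI_q$, and equals $\rho_W(nI_q)\psi$ there. By (1), its Fourier transform at a symmetric matrix $\Lambda$ has modulus $\exp(-\frac14\sum_a\ell_a)$, where $\ell_a=\ell(2\Lambda+2S(t_a)/n)$. We check below that this is integrable, so Fourier inversion gives
$$\rho_W(nI_q)\,|\psi|\le e^{Cn^2}\int\exp\Big(-\frac14\sum_a\ell_a\Big)d\Lambda .\tag{5}$$

The singular value inequality $s_{2j-1}(S-S')\le s_j(S)+s_j(S')$ implies $\ell(S-S')\le2\ell(2S)+2\ell(2S')$. Consequently
$$\sum_{a<n}\ell\big(S(\tau_a)/n\big)\le4\sum_a\ell_a ,$$
and half of the exponent in (5) produces the decaying factor in (4).

For the other half we use Hölder's inequality, translation invariance and eigenvalue coordinates [13, Ch. 3]:
$$\int e^{-\frac18\sum_a\ell_a}d\Lambda\le\int\det(I+4\Lambda^2)^{-n/8}d\Lambda\le\frac{\pi^{q^2/2}}{\Gamma_q(q/2)}\int_{\mathbb R^q}\prod_{i<j}|\lambda_i-\lambda_j|\prod_i(1+\lambda_i^2)^{-n/8}d\lambda ,$$
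where $\Gamma_q(y)=\pi^{q(q-1)/4}\prod_{j=0}^{q-1}\Gamma(y-j/2)$. The last integral is at most $\pi^q$, because $|\lambda_i-\lambda_j|^2\le(1+\lambda_i^2)(1+\lambda_j^2)$ and $n/8-(q-1)/2\ge1$.

Stirling's formula gives $\Gamma(y)=e^{O(n)}n^y$ for $1/2\le y\le n$. Hence both $1/\Gamma_q(q/2)$ and
$$\rho_W(nI_q)=\frac{n^{q(n-q-1)/2}e^{-nq/2}}{2^{nq/2}\Gamma_q(n/2)}$$
are of the form $e^{O(n^2)}n^{-q^2/4}$. This proves (4).

*Step 3: singular values.* Let $j=\lfloor p/(10K^2)\rfloor$. For small enough $c_K$, the condition $1\le k\le c_Kn$ ensures
$$k+2\le j/64,\qquad2kn\le j^2/4-1 .\tag{6}$$
Singular values of $Z^{12}(\tau)$ below $\|\tau\|/\sqrt{2p}$ contribute at most $\|\tau\|^2/2$ to its squared Frobenius norm. By the spectral bound, at least $p/(2K^2)\ge5j$ singular values reach this level.

Let $\xi$ be the minimum of $1$ and the $2j$-th smallest singular values of $\Delta_1$ and $\Delta_2$. Each of $\Delta_1^T$ and $\Delta_2$ multiplies lengths by at least $\xi$ on a subspace of codimension at most $2j$. Counting dimensions, $\Delta_1^TZ^{12}(\tau)\Delta_2$ has $j$ singular values of size at least $\xi^2\|\tau\|/\sqrt{2p}$. Therefore
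$$\ell\big(S(\tau)/n\big)\ge2j\log\big(1+\xi^4\|\tau\|^2/n^3\big).\tag{7}$$

The squared singular values of $\Delta_i$ are $2(1-\cos\vartheta_a)$, each repeated twice, where the $\vartheta_a$ are the eigenangles of a Haar matrix in $SO(p)$. By Weyl's integration formula [14, Ch. 3], these angles have density at most $e^{Cp^2}\prod_{a<a'}(\cos\vartheta_a-\cos\vartheta_{a'})^2$ on $[0,\pi]^{p/2}$. If $\xi\le x<1$, then for one of the two matrices, $j$ of the cosines lie in $[1-x^2/2,1]$. Thus
$$\mathbb P(\xi\le x)\le e^{Cn^2}x^{2j(j-1)}\le e^{Cn^2}x^{j^2},\qquad0<x\le1.\tag{8}$$

*Step 4: integration.* Split (3) over the events $2^{-l-1}<\xi\le2^{-l}$. By (4), (7), (8) and subadditivity of the fourth root,
$$|\varphi|\le e^{Cn^2}\sum_{l\ge0}2^{-lj^2/4}\prod_{a<n}\Big(1+\frac{\|\tau_a\|^2}{16^{l+1}n^3}\Big)^{-j/64}.$$
By (2) and (6), each factor in the product has integral at most $(C4^ln^{3/2}/\sqrt j)^k\le(C_K4^ln)^k$. The second inequality in (6) bounds the resulting sum over $l$ by a geometric series. Hence $\int|\varphi|\le e^{C_Kn^2}n^{k(n-1)}$. ∎

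### C. Independent copies of a spread matrix

Set $m=1$ for spherical sampling and $m=d-1$ for Stiefel sampling. Let $A_\omega:\mathcal T\to\mathbb R^m$ return the curvatures along the first $m$ directions of $\omega$. No information is lost, since the curvatures of a traceless matrix along a frame sum to zero.

We call a probability measure $\nu$ on $\mathbb B$ *spread* if
$$\nu(\mathbb B(z,r))\le e^3r^{d^2/8}\qquad\text{for all }z\in\mathcal T,\ 0<r\le1 .$$

**Lemma 3 (Sharp density bound).** *For every $\delta>0$ there is $\kappa\in(0,1)$ such that the following holds for all large $d$, with $k=\lfloor\kappa d\rfloor$ and either sampling scheme. There is a Borel set $\mathcal G$ of pairs $(\omega,Y)$, where $Y=(Y_1,\dots,Y_k)\in\mathcal T^k$, with two properties.*

*(a) For every $\omega$ and every spread $\nu$, we have $\nu^{\otimes k}\{Y:(\omega,Y)\notin\mathcal G\}\le d^{-3}$.*

*(b) For every $Y$ and every Borel set $\mathcal Y\subset\mathbb R^{mk}$,*
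$$\mathbb P_\omega\big((\omega,Y)\in\mathcal G,\ (A_\omega Y_i)_{i\le k}\in\mathcal Y\big)\le\Big(\frac{e^\delta d}{\sqrt{4\pi}}\Big)^{mk}\operatorname{vol}\mathcal Y .$$

*Proof.* Fix a small $\eta>0$ and put
$$\kappa=\eta^3,\qquad n_0=20\lceil\eta^2d/20\rceil,\qquad p=n_0/10 .$$
For large $d$ we have
$$k\le\eta n_0,\qquad n_0^2\le3\eta k(d-1).\tag{9}$$

Let $Y^{[n]}(t)$ be the leading $n\times n$ submatrix of $Y(t)$, and let $Y^{12}(t)$ be the block with rows $1,\dots,p$ and columns $p+1,\dots,2p$. For a large absolute constant $K_0$, call $Y$ *regular* if, for all $t$ and all $n_0\le n\le d$,
$$\|Y^{[n]}(t)\|\le K_0\frac{\sqrt n}{d}\|t\|,\tag{10}$$
$$\|\operatorname{offdiag}Y^{[n]}(t)\|_F\ge(1-K_0\eta)\frac nd\|t\|,\qquad\|Y^{12}(t)\|_F\ge\frac p{2d}\|t\|.\tag{11}$$
For Stiefel sampling, we declare $(U,Y)\in\mathcal G$ if $(\Pi^TU^TY_iU\Pi)_i$ is regular for some permutation matrix $\Pi$. For spherical sampling we use the same condition with $U=I_d$, whatever the direction.

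*Proof of (a).* Orthogonal conjugation preserves spread measures, so we may take $U=I_d$. It suffices to show that a uniformly random $\Pi$, independent of $Y$, fails with probability at most $d^{-3}$.

For a unit $Z\in\mathcal T$ and $0\le h<1$, the cap $\{X\in\mathbb B:\langle X,Z\rangle\ge h\}$ lies in $\mathbb B(hZ,\sqrt{1-h^2})$. Hence
$$\mathbb P\big(|\langle Y_i,Z\rangle|\ge h\big)\le2e^{3-d^2h^2/16}.\tag{12}$$
By projection onto $\mathcal T$, this holds for every symmetric $Z$ with $\|Z\|_F\le1$. It follows that $\mathbb E\exp(c_0d^2\langle Y_i,Z\rangle^2)\le e$ for such $Z$, with $c_0>0$ absolute. By independence, for every symmetric $Z$,
$$\mathbb P\Big(\sum_{i}\langle Y_i,Z\rangle^2>\frac{x\|Z\|_F^2}{c_0d^2}\Big)\le e^{k-x}.\tag{13}$$

To prove (10), condition on $\Pi$. Apply (13) with $x=5n$ and $Z=vv^T$, where $v$ ranges over a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. By the Cauchy–Schwarz inequality, (10) holds for a given $n$ and all $t$, except with probability $9^ne^{k-5n}\le e^{-n}$.

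We turn to (11). Let $P$ be the projection that, after permutation by $\Pi$, keeps either the off-diagonal part of a leading $n\times n$ block, or the block $12$ and its transpose. The fraction of off-diagonal positions that it keeps is, respectively,
$$\varrho_P=\frac{n(n-1)}{d(d-1)}\qquad\text{or}\qquad\varrho_P=\frac{2p^2}{d(d-1)}.$$
We bound the Gram matrix of $PY_1,\dots,PY_k$ from below.

First consider its diagonal. By (12) and the definition of spread, all diagonal entries of all the $Y_i$ have modulus at most $d^{-3/4}$, and all $\|Y_i\|_F^2\ge1-1/d$, except with probability $e^{-c\sqrt d}$. On this event the off-diagonal part of each $Y_i$ has squared norm $1-o(1)$. By (10) with $n=d$, which does not depend on $\Pi$, each row of $Y_i$ has squared norm at most $K_0^2/d$.

Given such a $Y$, the function $\Pi\mapsto\|PY_i\|_F^2$ has mean $\varrho_P-o(1)$ and changes by at most $4K_0^2/d$ under a transposition. Azuma's inequality, applied while revealing the permutation one entry at a time, bounds the probability of a deviation larger than $d^{-1/4}$ by $2e^{-c\sqrt d}$. So $\|PY_i\|_F^2=\varrho_P+o(1)$ for all $i$ and $P$. In particular, $\|PY_i\|_F\ge n_0/(10d)$.

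For the off-diagonal Gram entries, condition on $\Pi$ and $Y_i$, and apply (13) to the other copies with $Z=PY_i$ and $x=2k$. Except with probability $e^{-k}$, the Cauchy–Schwarz inequality and (9) give
$$\sum_{j\ne i}|\langle PY_j,PY_i\rangle|\le C\frac kd\|PY_i\|_F\le C\eta\|PY_i\|_F^2 ,$$
where $C$ does not depend on $K_0$. By Gershgorin's theorem,
$$\|PY(t)\|_F^2\ge(1-C\eta)(\varrho_P-o(1))\|t\|^2 .$$
This implies (11) when $K_0$ is large and $\eta$ is small. We have excluded $O(d^2)$ events, each of probability $O(e^{-c\sqrt d})$ for large $d$, so (a) follows.

*Proof of (b).* Set $K=7K_0$. Under spherical sampling, $(\omega,Y)\in\mathcal G$ implies the hypothesis of Lemma 1 with $n=d$ and $\sigma=1-K_0\eta$. This gives (b) with $C\eta$ in place of $\delta$.

For Stiefel sampling, first consider the event that $U^TYU$ is itself regular. Reveal the columns in the order $u_d,u_{d-1},\dots,u_{n_0+1}$. Given $u_d,\dots,u_{n+1}$, the vector $u_n$ is uniform on the unit sphere of their orthogonal complement $\mathcal V_n$. Regularity has two consequences:

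- For $n>n_0$, the compression of $Y$ to $\mathcal V_n$ satisfies the hypothesis of Lemma 1 with $\sigma=(1-K_0\eta)n/d$. Indeed, removing the trace preserves the off-diagonal entries and at most doubles the spectral norm.
- The compression of $Y$ to $\mathcal V_{n_0}$ satisfies the hypothesis of Lemma 2 with $\sigma=p/(2d)$.

Each of these hypotheses depends only on the subspace, and hence only on the columns already revealed. When it holds, (9) bounds the conditional density of the curvatures along $u_n$ by $C(e^{C\eta}d/\sqrt{4\pi})^k$. Likewise, the joint conditional density of the curvatures along $u_1,\dots,u_{n_0-1}$ is at most
$$e^{Cn_0^2}(20d)^{k(n_0-1)}\le e^{C'n_0^2}\big(d/\sqrt{4\pi}\big)^{k(n_0-1)}.$$
Integrating in reverse order of revelation multiplies these bounds. The result bounds the density, restricted to the regular event, of the curvatures along all columns except $u_{n_0}$.

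Changing the omitted column is a volume-preserving linear map, because the curvatures sum to zero. Moreover, $U\Pi$ is Haar-distributed for each $\Pi$. A union bound over permutations therefore gives the density bound
$$d!\,C^d\,e^{C'n_0^2}\big(e^{C\eta}d/\sqrt{4\pi}\big)^{k(d-1)}.$$
By (9) and $\log(d!\,C^d)=o(kd)$, this proves (b) once $\eta$ is a small enough multiple of $\min(\delta,1)$. ∎

## IV. Hessian Estimation With Finite Memory

In this section we describe the estimators that match the lower bound, and then show what changes when the frames are correlated.

### A. Incremental estimator

The update of [3] and [6] is
$$\hat H\leftarrow\hat H+(u^THu-u^T\hat Hu)\,uu^T.\tag{14}$$
Its rate is known [3], [5]. We only need to check that the rate survives rounding.

**Proposition 1 (Rounded incremental update).** *For $\epsilon\le1/2$, large $d$ and either sampling scheme, a rounded version of (14) achieves $\mathbb E\|\hat H-H\|_F^2\le\epsilon^2$ for all $H\in\mathcal H$. It uses $O(d^2\log(d/\epsilon))$ bits and $(1+O(1/d))\,d^2\log(1/\epsilon)$ directions.*

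*Proof.* Start from $2I_d$ and let $E=H-\hat H$. In a round with $r\in\{1,d\}$ directions, the matrices $u_ju_j^T$ are orthonormal, so $\|E\|_F^2$ decreases by $\sum_j(u_j^TEu_j)^2$. Since
$$\mathbb E(u^TEu)^2=\frac{2\|E\|_F^2+(\operatorname{tr}E)^2}{d(d+2)},$$
the root mean squared error is multiplied by at most $1-r/(d(d+2))$.

After each round, project onto the Frobenius unit ball of symmetric matrices centered at $2I_d$, and round to an $\epsilon/d^3$-net of that ball. Projection does not increase the error, and a net point takes $O(d^2\log(d/\epsilon))$ bits. The final root mean squared error is at most $e^{-N/(d(d+2))}+3\epsilon/d$, which gives the claim. ∎

### B. Buffered estimator

With cubic memory the server can keep coarse copies of order $d^2$ directions. It computes each residual while the exact direction is still available. Quantizing the direction then causes an error proportional to the current estimation error.

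Let $\beta$ be a precision parameter and set $\epsilon'=2^{-5\beta}\epsilon$. Let $n=C_1d^2$ for a large integer constant $C_1$, and let $c_1$ be a small constant. Let $\mathcal N$ be a $2^{-\beta}$-net, in the norm $\|\cdot\|$, of the sphere or of the orthogonal group. By volume comparison, an element of $\mathcal N$ takes $O(\beta d)$ bits per direction.

**Algorithm 1 (Buffered estimator).** Start from $\hat H=2I_d$ and repeat the following epoch.

1. In each round, take a fresh Haar matrix $O$ from the seed and store the point $\omega'\in\mathcal N$ nearest to $O^T\omega$. This encodes the quantized directions $\tilde\omega=O\omega'$.
2. For each direction of the round, store the residual $y_j=u_j^THu_j-u_j^T\hat Hu_j$ to precision $c_1\epsilon'/(4d)$.
3. After $n$ directions, test whether the quantized directions satisfy
$$\frac dn\sum_{j=1}^n|\tilde u_j^TZ\tilde u_j|\ge c_1\|Z\|_F\qquad\text{for all }Z\in\mathcal T.\tag{15}$$
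4. If they do, let $\hat E$ minimize $\sum_j|y_j-\tilde u_j^TZ\tilde u_j|$ over $Z\in\mathcal T$. Replace $\hat H$ by the projection of $\hat H+\hat E$ onto $\mathcal H$, rounded to an $\epsilon'/2$-net of $\mathcal H$. In either case, clear the buffer.

Condition (15) is an $\ell_2/\ell_1$ isometry bound of the kind used in [7].

**Proposition 2 (Gain from cubic memory).** *Let $\beta$ exceed an absolute constant, let $\epsilon\le1/2$ and let $d$ be large. For either sampling scheme and every $H\in\mathcal H$, Algorithm 1 achieves $\|\hat H-H\|_F\le\epsilon$ with probability at least $3/4$. It uses $O(\beta d^3+d^2\log(d/\epsilon))$ bits and $O(d^2+d^2\log(1/\epsilon)/\beta)$ directions.*

*Proof.* The memory bound follows from the description. Since $O^T\omega$ is independent of $O$, the pair $(\omega,\tilde\omega)$ has a rotation-invariant law. In particular, $\tilde\omega$ has the same law as $\omega$.

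We first show that (15) holds with probability at least $7/8$. For a unit $Z\in\mathcal T$, the variable $d\,u^TZu$ has second moment in $[1,2]$. It is also subexponential with an absolute constant, since it equals $\mathbb E[g^TZg\mid u]$ for $g=\|g\|u$. Its first absolute moment therefore lies in $[c,2]$.

The left side of (15) deviates from this moment by more than $c/2$ with probability at most $2e^{-c'n}$. For spherical sampling this is Bernstein's inequality. For Stiefel sampling, note that
$$\sum_a|u_a^TZu_a|=\max_T\langle Z,UTU^T\rangle ,$$
where $T$ ranges over diagonal sign matrices. This function of $U$ is $2$-Lipschitz in the Frobenius norm and ignores the signs of the columns. An $L$-Lipschitz function on a product of copies of $SO(d)$ deviates from its mean by more than $x$ with probability at most $2e^{-c''dx^2/L^2}$ [14, Ch. 5], and here $L=2\sqrt{d/n}$. For large $C_1$, a union bound over a net of small constant mesh in the unit sphere of $\mathcal T$, using both the upper and the lower deviation bounds, gives (15) with probability at least $7/8$.

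Now let $E=H-\hat H$ at the start of an epoch. We have
$$u^TEu-\tilde u^TE\tilde u=(u-\tilde u)^TE(u+\tilde u).$$
The vectors $u-\tilde u$ and $u+\tilde u$ are orthogonal, have norms at most $2^{-\beta}$ and $2$, and have a rotation-invariant joint law. The second moment of this difference is thus at most $4^{1-\beta}\|E\|_F^2/(d(d-1))$.

If (15) holds, the minimality of $\hat E$ shows that the new error $E'$ satisfies
$$\|E'\|_F\le\frac{2d}{c_1n}\sum_j|u_j^TEu_j-\tilde u_j^TE\tilde u_j|+\epsilon' .$$
Given $E$, the first term has mean at most $C2^{-\beta}\|E\|_F$. If (15) fails, then $E'=E$. Subadditivity and concavity of $x^{1/\beta}$ give
$$\mathbb E\|E'\|_F^{1/\beta}\le\Big(\frac18+\frac{C^{1/\beta}}2\Big)\mathbb E\|E\|_F^{1/\beta}+\frac{\epsilon^{1/\beta}}{32}.$$
The factor in parentheses is at most $3/4$ for large $\beta$. After $O(1+\log(1/\epsilon)/\beta)$ epochs the left side is at most $\epsilon^{1/\beta}/4$, and Markov's inequality completes the proof. ∎

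### C. Correlated frames

The next example arranges the classical finite-difference directions into frames. It does not satisfy the independence required by Assumption 1.

**Proposition 3 (Finite termination).** *There is a random sequence of at most $d+1$ frames, each Haar-distributed, after which the update (14) returns $H$ exactly, for every symmetric $H$ and every symmetric initial estimate.*

*Proof.* The first frame is a Haar matrix $[v_1,\dots,v_d]$. Partition the edges of the complete graph on $\{1,\dots,d\}$ into at most $d$ matchings, according to $i+j$ modulo $d$. For each matching, form the frame containing $(v_i\pm v_j)/\sqrt2$ for every matched pair and $v_i$ for every unmatched index. Each such frame is a fixed right translate of the first, so it is Haar-distributed.

Write the error $E$ in the basis $(v_i)$. The first frame sets its diagonal to zero. After that, the residual along $(v_i\pm v_j)/\sqrt2$ is $\pm E_{ij}$, and the two updates together subtract $E_{ij}(v_iv_j^T+v_jv_i^T)$. Each frame therefore clears the entries of its matching and changes no others. ∎

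## V. Lower Bound Analysis

Following [10], we propagate the probability of success backward in time. Normalize Lebesgue measure $dX$ on $\mathcal T$ so that $\mathbb B$ has volume one. Fix $\alpha\in[1/2,1)$, and for $V:\mathcal T\to[0,1]$ define
$$\chi(V)=\sup_{z,R}\;R^{-\alpha D}\int_{\mathbb B(z,R)}V(X)\,dX .$$
Our first result bounds the growth of $\chi$ across a block of rounds.

**Lemma 4 (One block).** *Fix $\delta\in(0,1/8]$, take $k$ from Lemma 3, and set $b=\lfloor\delta D/m\rfloor$ and $J=bm$. Let $\boldsymbol\omega$ be the directions of $b$ rounds, and let $A:\mathcal T\to\mathbb R^J$ stack their measurement maps. Let $V_w:\mathcal T\to[0,1]$ be at most $2^M$ Borel functions, and let the Borel rule $\phi(\boldsymbol\omega,y)$ select an index $w$. For $d$ large enough in terms of $\delta$, the function $V(X)=\mathbb E\,V_{\phi(\boldsymbol\omega,AX)}(X)$ satisfies*
$$\chi(V)\le2^{M/k}\alpha^{-J/2}e^{6\delta J}\max_w\chi(V_w).$$

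*Proof.* We may assume that $\chi_0=\max_w\chi(V_w)$ is positive and finite. Translations and dilations of $X$ can be absorbed into $\phi$, so it suffices to bound $\mathcal I=\chi_0^{-1}\int_{\mathbb B}V$. The measures $g_w=\chi_0^{-1}V_w1_{\mathbb B}\,dX$ satisfy $g_w(\mathbb B(z,R))\le R^{\alpha D}$. Put
$$s=\alpha D-2J\ge\alpha(1-4\delta)D\ge d^2/8 .$$

*Step 1: discretizing the curvatures.* The image $A(\mathbb B)$ lies in $[-1,1)^J$. Partition this cube into dyadic cells $Q$ of side $\zeta$, and write $S_Q=A^{-1}Q$.

For fixed $\boldsymbol\omega$, let $f_w$ be the densities of the image measures $A_*g_w$ with respect to their sum. Any selection rule collects mass at most $\int\max_wf_w$. By martingale convergence, this integral equals $\lim_{\zeta\to0}\sum_Q\max_wg_w(S_Q)$. Fatou's lemma gives
$$\mathcal I\le\liminf_{\zeta\to0}\ \mathbb E\sum_Q\max_wg_w(S_Q).\tag{16}$$

*Step 2: localization.* For $j\ge0$, let $R_j=e^{(2-j)/D}$. Let $\mathcal F$ consist of the balls of radius $R_j$ centered on an $R_j/D$-net of $\mathbb B$, with at most $(3D/R_j)^D$ balls for each $j$. Every ball of radius $r\le1$ centered in $\mathbb B$ lies in a member of $\mathcal F$ with radius between $re^{2/D}$ and $re^{3/D}$. Define
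$$F_Q=\max_{w,\ \mathbb B(z,R)\in\mathcal F}R^{-s}g_w\big(S_Q\cap\mathbb B(z,R)\big).$$
The maximum exists because $s<\alpha D$. For all $w$, $z\in\mathcal T$ and $r>0$,
$$g_w\big(S_Q\cap\mathbb B(z,r)\big)\le e^3F_Q\,r^s.\tag{17}$$
To see this for general balls, replace a center outside $\mathbb B$ by its projection onto $\mathbb B$, and replace a ball of radius $r>1$ by $\mathbb B$.

Suppose that $S_Q$ meets $\mathbb B$, and let $z_Q$ be the point of least norm in the closure of $S_Q$. By convexity,
$$S_Q\cap\mathbb B\subset\mathbb B\Big(z_Q,\sqrt{1-\|z_Q\|_F^2}\Big).$$
Set $h_Q=\exp(-s\|z_Q\|_F^2/2)$ in this case and $h_Q=0$ otherwise. Then (17) gives $\max_wg_w(S_Q)\le e^3F_Qh_Q$. Since $h_Q\le1$, Hölder's inequality yields
$$\mathbb E\sum_Q\max_wg_w(S_Q)\le e^3\Big(\mathbb E\sum_QF_Q^k\Big)^{1/k}\Big(\mathbb E\sum_Qh_Q\Big)^{1-1/k}.\tag{18}$$

*Step 3: the sum of the weights.* If $A$ has full rank, $\zeta^J\sum_Qh_Q$ is at most an upper Riemann sum of $\exp(-\frac s2y^T(AA^T)^{-1}y)$ on the cube. The integral of this function over $\mathbb R^J$ is $\det(AA^T)^{1/2}(2\pi/s)^{J/2}$. The rows $uu^T-I_d/d$ of $A$ have norm at most one, so $\det(AA^T)\le1$ by Hadamard's inequality.

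If $A$ is rank deficient, $A(\mathbb B)$ is a compact null set and $\zeta^J\sum_Qh_Q\to0$. In both cases this sum is bounded by $2^J$, so the reverse Fatou lemma gives
$$\limsup_{\zeta\to0}\ \zeta^J\,\mathbb E\sum_Qh_Q\le(2\pi/s)^{J/2}.\tag{19}$$

*Step 4: independent copies.* Fix $\boldsymbol\omega$ and $Q$ with $F_Q>0$, and let $(w,z,R)$ attain the maximum. Normalize the restriction of $g_w$ to $S_Q\cap\mathbb B(z,R)$, and let $\nu$ be its image under $X\mapsto(X-z)/R$. By (17), $\nu$ is spread.

The measure $\nu$ depends on the directions, but Lemma 3(a) holds for every choice of directions and every spread measure. Since $bd^{-3}\le1/2$, a tuple of $k$ independent draws from $\nu$ forms a pair in $\mathcal G$ with each of the $b$ rounds with probability at least $1/2$. Writing $Y_i=(X_i-z)/R$, we obtain
$$F_Q^k\le2R^{-sk}\int_{\mathbb B(z,R)^k}1\{AX_i\in Q\ \forall i\}\,1\{(\omega_l,Y)\in\mathcal G\ \forall l\}\,dg_w^{\otimes k}.\tag{20}$$
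We bound the right side by its sum over all $w$ and all balls of $\mathcal F$. We then sum over $Q$ and take the expectation inside the integral.

Fix $z$, $R$ and $X_1,\dots,X_k\in\mathbb B(z,R)$. If all the $AX_i$ lie in one cell, then in each of the $J$ coordinates the values of $AY_1,\dots,AY_k$ lie in $[-1,1]$ and differ by at most $\zeta/R$. The set of such $k$-tuples of numbers has volume at most $2k(\zeta/R)^{k-1}$, as one sees by choosing the smallest number first. Put $\lambda=e^\delta d/\sqrt{4\pi}$. By Lemma 3(b) and independence of the rounds, the integrand of (20), summed over $Q$, has expectation at most
$$\lambda^{kJ}(2k)^J(\zeta/R)^{(k-1)J}.$$

The domain of integration has mass at most $R^{\alpha Dk}$. The total power of $R$ is therefore $(\alpha D-s)k-(k-1)J=(k+1)J$. For large $d$ we have $kJ\ge2D$, so
$$\sum_{\mathbb B(z,R)\in\mathcal F}R^{(k+1)J}\le(3D)^D\sum_{j\ge0}R_j^{(k+1)J-D}\le2(3D)^De^{2k}.$$
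It follows that
$$\mathbb E\sum_QF_Q^k\le4\cdot2^M(3D)^De^{2k}(2k)^J\lambda^{kJ}\zeta^{(k-1)J}.\tag{21}$$

*Step 5: conclusion.* Insert (19) and (21) into (18). The powers of $\zeta$ cancel, and (16) becomes
$$\mathcal I\le2^{M/k}\lambda^J(2\pi/s)^{J/2}\exp\big(O(1+D\log d/k)\big).$$
The last factor is $e^{o(J)}$, and so is at most $e^{\delta J}$ for large $d$. Finally, using $d^2\le2D$,
$$\lambda^J(2\pi/s)^{J/2}\le e^{\delta J}(D/s)^{J/2}\le e^{\delta J}\alpha^{-J/2}(1-4\delta)^{-J/2}\le\alpha^{-J/2}e^{5\delta J}.\qquad∎$$

Iterating Lemma 4 with $\alpha$ close to one gives the main bound.

**Theorem 1 (Probability of an accurate estimate).** *For every $\gamma\in(0,1/2]$ there are $C_\gamma$ and $d_\gamma$ such that the following holds for $d\ge d_\gamma$. Let $H$ be uniform on $\mathcal H$. Under Assumptions 1 and 2, with either sampling scheme, every estimator satisfies, for all $\epsilon\in(0,1]$,*
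$$\mathbb P\big(\|\hat H-H\|_F\le\epsilon\big)\le\exp\left\{\frac\gamma2\left[\Big(1+2\gamma+C_\gamma\frac M{d^3}\Big)(N+\gamma d^2)-d^2\log\frac1\epsilon\right]\right\}.$$

*Proof.* Condition on the seed, and take $\alpha=1-\gamma$ and $\delta=\gamma^2/12$. Add idle rounds so that the run consists of complete blocks. There are at most $(N+J)/J$ of them.

For a state $w$ at a block boundary, let $V_w(X)$ be the probability of success when the estimator is started from $w$ and the Hessian is $2I_d+X$. At the last boundary, $V_w$ is supported in a ball of radius $\epsilon$, so
$$\int_{\mathbb B(z,R)}V_w\le\min(\epsilon,R)^D\le\epsilon^{\gamma D}R^{\alpha D}.$$
Since the rounds are independent, the functions at consecutive boundaries are related as in Lemma 4. The overall success probability is at most $\chi(V_{w_0})$, where $w_0$ is the initial state. Its logarithm is therefore at most
$$-\gamma D\log\frac1\epsilon+(N+J)\Big(\frac12\log\frac1{1-\gamma}+\frac{\gamma^2}2+\frac{M\log2}{kJ}\Big).$$
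To conclude, use $D\ge d^2/2$, $J\le\gamma d^2$, $kJ\ge c_\gamma d^3$ and $-\log(1-\gamma)\le\gamma+\gamma^2$. ∎

**Theorem 2 (Exact rate below cubic memory).** *Let $d\to\infty$, $M=o(d^3)$ and $0<\epsilon=\epsilon(d)\le1/2$, and let $H$ be uniform on $\mathcal H$. Suppose that an estimator has mean squared Frobenius error at most $\epsilon^2$, or that its error is at most $\epsilon$ with probability $e^{-o(d^2)}$. Then, under either sampling scheme,*
$$N\ge(1-o(1))\,d^2\log(1/\epsilon).$$
*The rounded update (14) attains this bound in mean square with $O(d^2\log(d/\epsilon))$ bits.*

*Proof.* Under the second hypothesis, Theorem 1 gives, for each fixed $\gamma$,
$$(1+2\gamma+o(1))(N+\gamma d^2)\ge d^2\log(1/\epsilon)-o(d^2).$$
Divide by $d^2\log(1/\epsilon)\ge d^2\log2$, let $d\to\infty$, and then let $\gamma\to0$.

Under the first hypothesis, Markov's inequality shows that the error is at most $(1+1/d)\epsilon$ with probability at least $1/d$, and the same argument applies. The upper bound is Proposition 1. ∎

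**Remark 2.** Assumption 3 of [6] concerns the spectral norm, and the bound carries over. If $X$ is uniform on $\mathbb B$, then $\sqrt d\,\|X\|\to2$ in probability, as for a Gaussian symmetric matrix. Hence $H=2I_d+\sqrt d\,X/3$ satisfies $I_d\preceq H\preceq3I_d$ with probability tending to one. A spectral error $\epsilon$ on $H$ gives a Frobenius error at most $3\epsilon$ on $X$.

It follows that, for $\epsilon\le1/6$, any $o(d^3)$-bit estimator that guarantees spectral error $\epsilon$ with constant probability on these Hessians needs $(1-o(1))\,d^2\log(1/(3\epsilon))$ directions. This counts the directions of the whole run, so it already allows for warm starts between iterations.

**Theorem 3 (Tradeoff between memory and directions).** *Let $d$ be large, $0<\epsilon\le1/2$ and $M\ge Cd^2\log(d/\epsilon)$. Under either sampling scheme, the least number of directions with which an $M$-bit estimator achieves $\|\hat H-H\|_F\le\epsilon$ with probability at least $2/3$ for every $H\in\mathcal H$ is*
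$$\Theta\left(d^2+\frac{d^2\log(1/\epsilon)}{1+M/d^3}\right),$$
*with absolute implied constants.*

*Proof.* If $M/d^3$ is below a large constant, the upper bound follows from Proposition 1 at accuracy $\epsilon/2$ and Markov's inequality. Otherwise it follows from Proposition 2 with $\beta=\lfloor cM/d^3\rfloor$.

For the lower bound, let $X$ be uniform on $\mathbb B$. If $N\le D/2$, the common kernel of all the measurements has dimension at least $D/2$ and is independent of $X$. The component of $X$ in this kernel then has norm greater than $1/2$ with probability $1-o(1)$. Reversing the sign of that component preserves both the prior and the data, and no output is within $1/2$ of both candidates. The success probability is thus at most $1/2+o(1)$.

Hence $N>D/2\ge d^2/4$, which gives $N+d^2/2\le3N$. Theorem 1 with $\gamma=1/2$ now yields
$$3N\,(2+CM/d^3)\ge d^2\log(1/\epsilon)-4\log(3/2).$$
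The two bounds on $N$ together prove the claim. ∎

## VI. Conclusions

We have determined how fast a Hessian can be learned from a stream of random directional curvatures with finite memory. Below cubic memory, the incremental estimator used by FedZeN is asymptotically optimal among all update rules. It needs $(1+o(1))\,d^2\log(1/\epsilon)$ directions, whether they are drawn one at a time or in orthonormal frames. Above cubic memory, the number of directions decreases in proportion to $d^3/M$ until it reaches order $d^2$.

A substantially faster estimator with small memory must therefore obtain different information, for example by correlating the frames as in Proposition 3, by regenerating old directions, or by using gradient differences. Our bounds concern Hessian estimation from curvatures. They do not bound the optimization error of methods that use these other sources.
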